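# Mountain Climbing for Disjoint Bilinear Optimization: An Exponential Lower Bound for Random Objective Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mountain climbing optimizes a bilinear function alternately over each of its two feasible sets. Zhen et al. (2022) start it from the binding scenarios of an optimal linear decision rule and report short running times on random instances. We show that randomness of the objective alone cannot guarantee this behavior. We construct two polytopes of encoding length $N$ on which the procedure, with exact vertex solutions of its subproblems, takes $2^{N^{\Omega(1)}}$ rounds with high probability. The entries of the objective matrix may have any independent distributions with mean zero, variance one, and bounded fourth moments. The polytopes are fixed before the matrix is drawn, and the bound holds from every binding scenario. For a relative stopping tolerance $\varepsilon$, the same construction shows that the elementary bound of $O(1/\varepsilon)$ rounds is optimal up to polylogarithmic factors. The polytopes force the procedure to measure the random matrix to exponential precision, and then to enter a face on which the randomness cancels.

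*Key words:* bilinear optimization, mountain climbing, binding scenarios, average-case complexity, extended formulations.

## 1. Introduction

A disjoint bilinear optimization problem over two polytopes $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal Y\subseteq\mathbb R^{n_y}$ has the form

$$\max_{x\in\mathcal X,\ y\in\mathcal Y}\ x^\top Qy. \tag{BO}$$

Fixing either vector leaves a linear problem in the other. Solving these two linear problems in turn is known as mountain climbing (Konno 1976).

Zhen et al. (2022) make this procedure the second step of their method R4B. They show that linear decision rules for a two-stage robust reformulation of (BO) are equivalent to the reformulation-linearization relaxation of Sherali and Alameddine (1992). Following Hadjiyiannis et al. (2011), they extract binding scenarios from the solution of the relaxation, and they climb from each of them. The first step takes polynomial time, and the whole method performs well on randomly generated instances. We ask whether the second step admits a polynomial bound when $Q$ is random.

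For a worst-case matrix one should not expect such a bound. On two boxes, mountain climbing includes the synchronous dynamics of symmetric threshold networks, which can take exponential time (Goles and Martínez 1989). Specially designed objectives also give exponential lower bounds for active-set methods in convex maximization (Bach et al. 2025), and sharp rates for the related difference-of-convex algorithm (Abbaszadehpeivasti et al. 2021, Gratton and Toint 2026). However, even a little noise often destroys such examples (Spielman and Teng 2004, Arthur et al. 2011, Angel et al. 2017). For instance, a round of mountain climbing on two cubes splits into improving flips for a max-cut problem. The expected number of rounds for a uniformly random $Q$ is therefore at most quasi-polynomial (Etscheid and Röglin 2017).

The closest lower bound that we know is due to Michel and Scott (2024). They construct graphs on which, for random edge weights, the 3-FLIP local search for max-cut has executions of length $2^{\Omega(\sqrt n)}$. We borrow their plan of first tuning the instance and then running a counter. Their executions are selected with knowledge of the weights, and they note that the greedy pivot rule avoids them. Mountain climbing always takes a best response, so here the procedure has to carry out the tuning itself. We are not aware of an earlier superpolynomial lower bound for mountain climbing with a centered random matrix.

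Our contributions are the following.

1. We construct polytopes on which mountain climbing takes exponentially many rounds, in a power of the input size, for almost all draws of $Q$. No matrix is planted: all entries are independent with mean zero, variance one, and bounded fourth moments.

2. We prove this for every binding scenario of every optimal solution of the relaxation. The bound also holds for restarts that maximize a linear function with random $\pm1$ coefficients.

3. We determine the dependence on a relative tolerance $\varepsilon$ up to polylogarithmic factors. At most $2/\varepsilon+1$ rounds are ever performed. With high probability over such $Q$, at least $\varepsilon^{-1}/\operatorname{polylog}(1/\varepsilon)$ rounds are performed on suitable polytopes of size $\operatorname{polylog}(1/\varepsilon)$.

The constraints in these results are specially designed and are not perturbed. The results are thus compatible with the experiments of Zhen et al. (2022), in which the constraints are random too.

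In §2 we state the main results. In §3 we construct polytopes on which repeated linear optimization executes a prescribed program. In §4 we give a program that measures an unknown inner product and then runs slowly. In §5 we pass to random matrices and binding scenarios.

**Notations and definitions.** We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$th unit vector. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. The integer $k$ is a size parameter and is always assumed to exceed a sufficiently large absolute constant. "Polynomial" refers to $k$, and all implied constants are absolute. Polytopes are given by rational linear inequalities. Zhen et al. (2022) minimize in (BO), but our assumptions are invariant under $Q\mapsto-Q$.

## 2. Mountain climbing from binding scenarios

In §2.1 we recall the relaxation and the procedure. The lower bounds are stated in §2.2.

### 2.1. The relaxation and the procedure

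Fix a triple $(x_0,y_0,\gamma)$ with $\gamma\in\mathbb R^{n_x\times n_y}$. For affine functions $f(x)$ and $g(y)$, let $\langle f,g\rangle$ be obtained by expanding $f(x)g(y)$ and replacing $x$, $y$, $xy^\top$ by $x_0$, $y_0$, $\gamma$. The relaxation is

$$\max_{x_0,y_0,\gamma}\Big\{\sum_{i,j}Q_{ij}\gamma_{ij}\ \Big|\ \langle f,g\rangle\ge0\ \text{ for all affine } f\ge0\text{ on }\mathcal X,\ g\ge0\text{ on }\mathcal Y\Big\}. \tag{CR}$$

By Farkas' lemma, it suffices to let $f$ and $g$ range over the constant $1$ and the slacks of the defining inequalities. So (CR) is the linear problem of Zhen et al. (2022, Example 1).

Suppose that the triple is feasible, that $f'$ is affine with $|f|\le f'$ on $\mathcal X$, and let $\bar g=\max_{\mathcal Y}|g|$. Adding the constraints $\langle f'-f,\bar g+g\rangle\ge0$ and $\langle f'+f,\bar g-g\rangle\ge0$, and repeating this with $-f$, gives

$$|\langle f,g\rangle|\le f'(x_0)\max_{\mathcal Y}|g|. \tag{1}$$

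Let $g\ge0$ on $\mathcal Y$ be affine with $\langle1,g\rangle>0$. The associated *binding scenario* $x^g$ has coordinates $\langle x_i,g\rangle/\langle1,g\rangle$. It lies in $\mathcal X$, because $f(x^g)=\langle f,g\rangle/\langle1,g\rangle$ for every affine $f$. The candidates of Zhen et al. (2022, equation (8)) correspond to $g=1$ and to the slacks of the lower bounds on $y$, which are normalized there as $y\ge0$. We do not impose this normalization, and we allow every $g$.

Let $V=\max_{\mathcal X\times\mathcal Y}|x^\top Qy|$.

> **Algorithm 1** Mountain climbing from $x\in\mathcal X$ with relative tolerance $\varepsilon\ge0$
>
> **repeat**
> 1. $y\leftarrow$ any maximizer of $x^\top Qy$ over $\mathcal Y$
> 2. $x'\leftarrow$ any vertex of $\mathcal X$ that maximizes $x'^\top Qy$
> 3. $\Delta\leftarrow(x'-x)^\top Qy$, and $x\leftarrow x'$
>
> **until** $\Delta\le\varepsilon V$

One pass through the loop is a *round*. R4B runs this loop with $\varepsilon=0$. Since the objective never decreases and stays in $[-V,V]$, there are at most $2/\varepsilon+1$ rounds when $\varepsilon>0$.

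### 2.2. Main results

We call a point of $\mathcal X$ a *standard start* if it is a binding scenario of an optimal solution of (CR), or if it maximizes over $\mathcal X$ a linear function with coefficients $\pm1$.

**Theorem 1.** *There is a constant $c$ such that, for every sufficiently large $k$, one can construct in polynomial time two polytopes $\mathcal X$ and $\mathcal Y$ with the following property. Let the entries of $Q$ be independent, with mean zero, variance one, and fourth moments at most $B$. Then, with probability at least $1-3B/k$, every execution of Algorithm 1 from every standard start, with any $\varepsilon\le2^{-k}k^{-c}$, has at least $2^kk^{-c}$ rounds.*

Scaling $Q$ by a positive number changes neither the starts nor the executions. The theorem thus covers centered Gaussian entries, random signs, and entries that are uniform on a symmetric interval, also after independent sparsification to a fixed density.

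**Corollary 1.** *Let $Q$ be distributed as in Theorem 1, with $B$ fixed, and let Algorithm 1 begin at a standard start.*

*(a) There are pairs of polytopes of encoding length $N\to\infty$ on which it takes $2^{N^{\Omega(1)}}$ rounds for $\varepsilon=0$, with probability tending to one.*

*(b) For every small $\varepsilon>0$ there is a pair of encoding length $\operatorname{polylog}(1/\varepsilon)$ on which it takes at least $\varepsilon^{-1}/\operatorname{polylog}(1/\varepsilon)$ rounds, with probability tending to one as $\varepsilon\to0$.*

*Proof.* For (a), note that $N\le k^{O(1)}$. For (b), take the largest $k$ with $2^{-k}k^{-c}\ge\varepsilon$. □

To see the idea of the proof, suppose that $\mathcal Y$ is a Euclidean ball. Then a round replaces $x$ by a maximizer of $x'^\top QQ^\top x$. If $n_y$ is much larger than $n_x$, the matrix $QQ^\top/n_y$ is close to the identity. The distance is only polynomially small, however, while most rounds of a long execution must gain exponentially little. The next theorem overcomes this mismatch.

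Let $\mathcal H$ be a polytope, let $z$ be a linear map from its ambient space to $\mathbb R^n$, and let $S$ be a symmetric $n\times n$ matrix. We call $z(h)$ the *state* of $h$. An *$\eta$-step* from $h\in\mathcal H$ leads to a vertex $h'$ of $\mathcal H$ that maximizes $z(h')^\top Sz(h)$ up to an additive error $\eta$. Its *gain* is $(z(h')-z(h))^\top Sz(h)$. This is an inexact step of the generalized power method for convex quadratic maximization (Journée et al. 2010).

**Theorem 2.** *For every sufficiently large $k$, one can construct in polynomial time a polytope $\mathcal H$ with a face $\mathcal H_0$, a linear map $z$, and numbers $\sigma\ge k^{-O(1)}$ and $\eta>0$ with the following property. Let $S$ be any symmetric matrix with $\|S-I\|\le\sigma$. In every sequence of $\eta$-steps that starts in $\mathcal H_0$, each of the first $2^kk^{-O(1)}$ steps has gain at least $2^{-k}k^{-O(1)}$.*

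## 3. Polytopes that execute a program

Optimization methods have been made to simulate computations before, see, e.g., Disser and Skutella (2019). We need a simulation that tolerates an unknown $S$. In §3.1 we represent each instruction by a face of a polytope, and in §3.2 we ensure that the faces are visited in order.

### 3.1. Stages

Fix $\delta\in(0,1]$ and $L\ge1$. A *program* consists of stages $t=0,\dots,T$. Stage $t$ has a *frame* $a_t\in\mathbb R^n$, a set $K_t\subseteq[n]$ of *kept* coordinates, a polytope $\mathcal W_t$ with all coordinates in $[-1,1]$, and a map $G_t$ into $\mathbb R^n$. Its intended states are

$$a_t+\delta\,G_t(s,w),\qquad s\in\{-1,1\}^{K_t},\quad w\in\mathcal W_t .$$

Each component of $G_t$ is a linear combination of the monomials $1$, $s_i$, $w_j$, $s_iw_j$, and $s_is_j$ with $i\ne j$. We require $(G_t)_i=s_i$ for $i\in K_t$. For $t\ge1$, the absolute values of all coefficients of $G_t$ sum to at most $L$. For $t=0$ we require instead that $K_0=\emptyset$ and $\|G_0\|\le1$ on $\mathcal W_0$.

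We relax $s$ to $[-1,1]^{K_t}$ and linearize as in McCormick (1976). Each product $s_iu$, where $u$ is $s_j$ or $w_j$, is replaced by a variable $\omega$ with

$$|\omega-u|\le1-s_i,\qquad|\omega+u|\le1+s_i .$$

This defines a polytope $\mathcal H_t$, with all coordinates in $[-1,1]$, on which the state is an affine function. For a sign vector $\bar s$, the face $s=\bar s$ is a copy of $\mathcal W_t$ on which all products are exact. Moreover, passing from any $(s,w,\omega)\in\mathcal H_t$ to the point of this face with the same $w$ changes each linearized monomial by at most $\|s-\bar s\|_1$.

We join the stages as in Balas (1998):

$$\mathcal H=\Big\{(\lambda_t,h_t)_{t=0}^T\ \Big|\ \lambda\ge0,\ \sum_t\lambda_t=1,\ h_t\in\lambda_t\mathcal H_t\Big\}.$$

Homogenizing the inequalities of the $\mathcal H_t$ describes $\mathcal H$. We identify $\mathcal H_t$ with the face $\lambda_t=1$. Every vertex of $\mathcal H$ lies in one of these faces, and their state maps extend to one linear map $z$. Let $t^+=\min\{t+1,T\}$.

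**Lemma 1.** *Suppose that $0<\mu\le1$ and that*

$$\|a_t\|\le\tfrac32,\qquad a_{t^+}^\top a_t\ge a_{t'}^\top a_t+\mu\quad\text{for all }t\text{ and all }t'\ne t^+. \tag{2}$$

*Let $\delta\le\mu/(40L)$ and $\|S-I\|\le\sigma\le\delta/(32L)$. There is an $\eta_0>0$, computable in polynomial time from the program, $\delta$, and $\mu$, such that the following holds for $\eta\le\eta_0$. Let $z$ be the state of a point of $\mathcal H_t$, and suppose that*

- *(P1) $z_i=\delta\bar s_i$ with $\bar s_i\in\{-1,1\}$ for all $i\in K_{t^+}$;*
- *(P2) $|z_i|\le\delta/(8L)$ for all $i\notin K_{t^+}$ for which $(G_{t^+})_i$ depends on $s$.*

*Then every $\eta$-step leads to a point of $\mathcal H_{t^+}$ with state $a_{t^+}+\delta G_{t^+}(\bar s,w)$. Here $w$ is a vertex of $\mathcal W_{t^+}$ that maximizes $\delta G_{t^+}(\bar s,w)^\top Sz$ up to $\eta$. If $t<T$, the gain is at least $\mu/2$.*

*Proof.* Every state $z'$ of a stage $t'$ satisfies $\|z'-a_{t'}\|\le L\delta$, and hence $\|z'\|\le2$. Therefore

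$$|z'^\top Sz-a_{t'}^\top a_t|\le4L\delta+4\sigma\le\mu/4 .$$

By (2), every point of $\mathcal H_{t^+}$ is better by at least $\mu/2$ than every point of any other stage. For $\eta_0<\mu/2$, the step thus leads to a vertex $(s,w,\omega)$ of $\mathcal H_{t^+}$, and the bound on the gain follows.

Compare this vertex with the point of the face $s=\bar s$ that has the same $w$. We have $\|Sz-z\|_\infty\le2\sigma\le\delta/(16L)$. By (P1), moving to that point increases the contribution of the kept coordinates by at least $\frac{\delta^2}2\|s-\bar s\|_1$. By (P2), it decreases the contribution of the other coordinates by at most $\frac{\delta}{4L}\cdot\delta L\|s-\bar s\|_1$. Hence $\|s-\bar s\|_1\le4\eta/\delta^2$.

Cramer's rule bounds the denominators of all vertex coordinates by a computable number of polynomial length. For a suitable $\eta_0$ we conclude that $s=\bar s$. The remaining claims hold because this face is a copy of $\mathcal W_{t^+}$. □

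### 3.2. A clock with two speeds

Give each stage $t$ a *tick* $\ell_t$. A tick is either *long*, equal to $\ell=1/(T+1)$, or *short*, equal to a number $\ell'\in(0,\ell]$. Put $\tau_t=\ell_0+\dots+\ell_t\le1$ and $\bar\tau_t=\tau_t-\ell_t/2$. On two reserved *clock coordinates* define

$$\kappa_t=r_t(1,\tau_t),\qquad r_0=1,\qquad r_{t+1}=r_t\,\frac{1+\bar\tau_t\tau_t}{1+\bar\tau_t\tau_{t+1}} .$$

The frames are $a_t=\kappa_t+b_t$. The *test vector* $b_t$ is either zero or $(\ell/4)e_i$ for a coordinate $i$ outside the clock.

**Lemma 2.** *Suppose that $b_{t+1}\ne b_t$ only if $\ell_t$, $\ell_{t+1}$, and $\ell_{t+2}$ are long.*

*(a) Condition (2) holds with $\mu=\ell'^2/16$. Moreover, $1/\sqrt2\le r_t\le1$ and $\|\kappa_{t+1}-\kappa_t\|_\infty\le\ell_{t+1}$.*

*(b) Let $t_1<t_2<t_3<t_4$, and suppose that each of $(t_1,t_2]$, $(t_2,t_3]$, and $(t_3,t_4]$ contains a stage with a long tick. Then $\det(\kappa_{t_2}-\kappa_{t_1},\kappa_{t_4}-\kappa_{t_3})\ge\ell^3/18$.*

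*Proof.* A direct computation gives

$$\kappa_{j+1}-\kappa_j=\nu_j(-\bar\tau_j,1),\qquad\nu_j=\frac{r_j\ell_{j+1}}{1+\bar\tau_j\tau_{j+1}},$$

and hence $(\kappa_{j+1}-\kappa_j)^\top\kappa_t=\nu_jr_t(\tau_t-\bar\tau_j)$. The last factor is at least $\ell_t/2$ for $j\le t$, and at most $-\ell_{t+1}/2$ for $j>t$. Taking $j=t$ shows that $\|\kappa_t\|$ increases. Thus $\|\kappa_t\|\ge1$, which gives $1/\sqrt2\le r_t\le1$. It follows that $\ell_{j+1}/3\le\nu_j\le\ell_{j+1}$ and $\nu_jr_t\ge\ell_{j+1}/4$.

Consequently $\kappa_j^\top\kappa_t$ is largest at $j=t^+$, with a margin of at least $\ell'^2/8$. If $b_{t^+}=b_t$, then $j=t^+$ also maximizes $b_j^\top b_t$. Otherwise the margin of the clock is at least $\ell^2/8$, and the test vectors reduce it by at most $\ell^2/16$. Since also $\|a_t\|^2\le2+1/16$, this proves (a).

The determinant in (b) equals $\sum\nu_j\nu_{j'}(\bar\tau_{j'}-\bar\tau_j)$, summed over $t_1\le j<t_2$ and $t_3\le j'<t_4$. Each difference is at least $\ell/2$, and each of the two sums of the $\nu$'s is at least $\ell/3$. □

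## 4. A program that measures the matrix

In §4.1 we state a slow instance for diagonal matrices. The program in §4.2 prepares it by performing Gram–Schmidt orthogonalization in the unknown inner product $S$. We prove Theorem 2 in §4.3.

### 4.1. A slow instance for diagonal matrices

Let $m=2k+1$ and $R=1000k^2$. The following lemma is proved in Appendix A.

**Lemma 3.** *One can construct in polynomial time a 0/1 polytope $\mathcal W$ with vertices numbered $0,\dots,2^k-1$, an affine map $\xi:\mathcal W\to\mathbb R^m$ with polynomially bounded coefficients and $\|\xi\|_1\le1$, and a number $\alpha\ge2^{-k}k^{-O(1)}$ with the following property. Let $|d_q-1|\le1/(32R)$ for $q\in[m]$, write $\xi(j)$ for the image of vertex $j$, and put*

$$\Gamma(j,i)=\sum_{q\in[m]}d_q\big(\xi_q(j)-\xi_q(i)\big)\xi_q(i).$$

*(a) We have $\Gamma(i+1,i)\ge\alpha$ for $i<2^k-1$, and $\Gamma(j,i)\le0$ for $j\le i$.*

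*(b) Every path from $0$ to $2^k-1$ whose steps $i\to j$ satisfy $\Gamma(j,i)>0$ has at least $2^{k-1}/R$ steps.*

### 4.2. The program in pseudocode

Nothing in this subsection depends on $S$. Let $J=10k$ and $\Lambda=300/\ell^4$. Besides the clock, $\mathbb R^n$ has the following coordinates:

- the *work coordinates* $1,\dots,m$;
- two *banks*, each with two halves of $Jm$ coordinates;
- an *archive*, each coordinate of which is written only once;
- $D$ *start coordinates*.

Stage $0$ has test vector zero and states $\kappa_0+(16k/D)w$, where $w\in[-1,1]^D$ is placed on the start coordinates. These coordinates are zero in all other stages.

A bit is stored as a value $\pm\delta$. Each stage keeps all bits in the banks and the archive unless it is told to erase them. Components of $G_t$ that are not mentioned are zero. To *copy* a kept bit $i$ to an empty coordinate $j$ means to set $(G_t)_j=s_i$. We write $z_t^\circ$ for the frame $a_t$ plus the contents of the banks and the archive.

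Fix $q\in[m]$. A *table* for a set $I$ of coordinates is an $n\times n$ matrix $P$ that vanishes outside the rows $[q]$ and the columns $I$. Each entry is $\delta$ times a linear form in the archived bits, with absolute coefficient sum at most $2\Lambda$. Tables will approximate the $S$-orthogonal projection onto the first $q$ coordinates.

The basic subroutine is a binary search in $q$ coordinates at once. It uses one bank, while the other bank is empty.

> **Algorithm 2** A reading
>
> **Input:** a bank with an empty half, and a table $P$ that covers the clock and this bank.
>
> The *reference* $\bar z$ is the frame of the preceding stage plus the contents of the archive. Put $\theta_0=0$.
>
> **for** $j=1,\dots,J$, append four stages $t$ with short ticks and an unchanged test vector:
> 1. *Probe.* The state is $z_t^\circ-\theta_{j-1}-P(z_t^\circ-\bar z)$.
> 2. *Sense.* The state is $z_t^\circ+\delta w$, with $w\in[-1,1]^q$ on the coordinates $[q]$. Call the selected vertex $w^j$.
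> 3. Keep $w^j$ and copy it to $q$ unused coordinates of the chosen half.
> 4. Erase the coordinates $[q]$.
>
> Here $\theta_j=\theta_{j-1}+\frac\delta4\left(\frac34\right)^{j-1}w^j$, regarded as a linear function of the bits in the bank.
>
> **Result:** $\theta_J$.

All stages outside readings have long ticks. An *experiment* on a coordinate $i$ consists of the following steps.

1. Perform a reading into the first half of the bank, with test vector zero.
2. Switch the test vector to $(\ell/4)e_i$.
3. Perform a reading into the second half.
4. Switch the test vector back to zero.
5. Copy the bank to unused archive coordinates, and then erase the bank.

Each switch takes three stages, and the test vector changes in the second, as Lemma 2 requires. A *blank* experiment has the same stages, but its test vector remains zero.

The *input* of an experiment is its second reference minus its first. The archive is the same in both, so the input is a fixed vector: a difference of two clock vectors, plus $(\ell/4)e_i$ unless the experiment is blank. The *output* is the second result minus the first.

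A *phase* uses one bank and one table. It performs two blank experiments, one experiment on each coordinate of the other bank, and, if $q<m$, one experiment on coordinate $q+1$. Let $I'$ consist of the tested coordinates and the clock.

By Lemma 2(b), each unit vector of the clock is a combination of the two blank inputs with absolute coefficient sum at most $36/\ell^3$. Hence every $e_i$ with $i\in I'$ is a combination of the inputs with absolute coefficient sum at most

$$\frac4\ell\Big(1+\frac{72}{\ell^3}\Big)\le\Lambda .$$

The same combination of the outputs defines column $i$ of a new table for $I'$. The next phase uses this table and the other bank.

The program runs $2k$ phases for each $q=1,\dots,m$, starting each time from the zero table. Call the last table $P_q$, and put $P_0=0$. The program then performs one more reading with $q=m$, the table $P_m$, and test vector zero. Let $\bar z$ be its reference and $\theta$ its result. The last two stages $t\in\{T-1,T\}$ have the states

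$$z_t(w)=z_t^\circ-\theta-P_m(z_t^\circ-\bar z)+\delta\rho\sum_{q\in[m]}\xi_q(w)\,(e_q-P_{q-1}e_q). \tag{3}$$

In stage $T-1$, the point $w$ is fixed at vertex $0$ of $\mathcal W$. In stage $T$, it ranges over $\mathcal W$.

It remains to fix the parameters. The number $T$ and the size of the archive are polynomial and depend only on $k$. This determines $\ell$ and $\Lambda$. Put $\ell'=1/(512J\Lambda)$ and $\mu=\ell'^2/16$. All maps $G_t$ use only the permitted monomials. For $t\ge1$, their coefficient sums have a polynomial bound $L$ that is valid for all $\delta,\rho\in(0,1]$. We then set, in this order,

$$\rho=\frac1{32L},\qquad\delta=\min\Big\{\frac\mu{40L},\frac1{128Jm\Lambda}\Big\},\qquad\sigma=\min\Big\{\frac\delta{128L},\frac1{8m},\frac1{32R}\Big\},$$

$$D=\big\lceil(16k/\delta)^2\big\rceil,\qquad\eta=\min\{\eta_0,\ \delta16^{-k}/4\}.$$

The choice of $D$ gives $\|G_0\|\le1$. The numbers $\mu,\rho,\delta,\sigma$ are at least $k^{-O(1)}$, and the construction takes polynomial time.

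### 4.3. Analysis of the program

Let $S$ be symmetric with $\|S-I\|\le\sigma$, and consider a sequence of $\eta$-steps from $\mathcal H_0$. Up to stage $T-1$, every kept coordinate holds a bit in the preceding state. Every other coordinate that depends on $s$ is zero in the preceding state. By Lemmas 1 and 2, these stages are executed as described.

Let $\Pi_q$ be the $S$-orthogonal projection onto $\operatorname{span}(e_1,\dots,e_q)$, and let $\Pi_0=0$. Thus $(S\Pi_qz)_p=(Sz)_p$ for $p\in[q]$. In particular,

$$\|\Pi_qz\|\le2\sigma\|z\|\qquad\text{if }z\text{ vanishes on }[q]. \tag{4}$$

A table has *error* at most $\beta$ if, at the stored bits, it differs from $\Pi_q$ by at most $\beta$ in each entry of the columns that it covers. The next lemma shows that a reading is much more accurate than the table it uses.

**Lemma 4.** *If the table has error at most $\beta$, then the result of a reading satisfies*

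$$\|\theta_J-\Pi_q\bar z\|_\infty\le\frac\beta{8\Lambda}+2\cdot16^{-k}.$$

*Proof.* During the reading, $z_t^\circ-\bar z$ is supported on the clock and the bank, and

$$\|z_t^\circ-\bar z\|_1\le8J\ell'+2Jm\delta\le\frac1{32\Lambda}.$$

Put $u_j=\Pi_q\bar z-\theta_j$, $\delta_j=(3/4)^j\delta$, and $\iota=\beta/(32\Lambda)+\eta/\delta$. We show by induction that $\|u_j\|_\infty\le\delta_j+4\iota$. For $j=0$ this follows from (4).

The state $z$ of the $j$th probe satisfies

$$\Pi_qz=u_{j-1}+(\Pi_q-P)(z_t^\circ-\bar z),$$

and the entries of the last term are at most $\beta/(32\Lambda)$ in absolute value. Since $m\sigma\le1/8$, we obtain for $p\in[q]$

$$|(Sz)_p-u_{j-1,p}|\le\frac18\|u_{j-1}\|_\infty+\frac98\cdot\frac\beta{32\Lambda}.$$

By Lemma 1, the sensed vector has entries $\pm1$ and satisfies $w^j_p(Sz)_p\ge-\eta/\delta$. Recall that $u_j=u_{j-1}-\frac14\delta_{j-1}w^j$.

If $w_p^ju_{j-1,p}\ge0$, then $|u_{j,p}|\le\max\{|u_{j-1,p}|-\delta_{j-1}/4,\ \delta_{j-1}/4\}\le\delta_j+4\iota$. Otherwise the two preceding estimates give $|u_{j-1,p}|\le\delta_{j-1}/8+2\iota$, and so $|u_{j,p}|\le3\delta_{j-1}/8+2\iota$. This completes the induction. Finally, $\delta_J\le16^{-k}$ and $4\eta/\delta\le16^{-k}$. □

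*Proof of Theorem 2.* The output of an experiment approximates $\Pi_q$ applied to its input, with at most twice the error in Lemma 4. So a phase turns a table of error $\beta$ into a table of error at most

$$2\Lambda\Big(\frac\beta{8\Lambda}+2\cdot16^{-k}\Big)\le\frac{\beta+4^{-k}}4 .$$

The zero table has error at most $1$ by (4). The error bound is therefore halved in each of the $2k$ phases, and every $P_q$ has error at most $4^{-k}$.

Put $v_q=e_q-\Pi_{q-1}e_q$ and, for $t\in\{T-1,T\}$,

$$z_t^*(w)=(I-\Pi_m)z_t^\circ+\delta\rho\sum_{q\in[m]}\xi_q(w)v_q .$$

In these stages $\|z_t^\circ-\bar z\|_1\le3$. By Lemma 4 and the bounds on the tables, the state (3) differs from $z_t^*(w)$ only in the work coordinates, and there by at most $5\cdot4^{-k}$. By (4), each work coordinate of (3) is thus at most

$$4\sigma+\delta\rho+5\cdot4^{-k}\le\frac{\delta}{8L}$$

in absolute value. Hence Lemma 1 applies to the step from stage $T-1$ and to all later steps. The sequence enters stage $T$ and stays there. Its bits no longer change, and $w$ moves among the vertices of $\mathcal W$.

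The vectors $v_1,\dots,v_m$ are $S$-orthogonal to each other and to the range of $I-\Pi_m$. Let $d_q=v_q^\top Sv_q$. Since $\|v_q\|\ge1$, we have $d_q\ge1-\sigma$. Since $v_q$ is an $S$-orthogonal projection of $e_q$, we have $d_q\le S_{qq}\le1+\sigma$. So Lemma 3 applies to these numbers. For vertices $i,j$ of $\mathcal W$ and $t\in\{T-1,T\}$, orthogonality gives

$$\big(z_T(j)-z_T(i)\big)^\top Sz_t(i)=\delta^2\rho^2\,\Gamma(j,i)+O(m4^{-k}). \tag{5}$$

Both $\eta$ and the error in (5) are exponentially smaller than $\delta^2\rho^2\alpha$. Suppose that the current vertex is $i<2^k-1$. Comparing the selected vertex $j$ with $i+1$ shows that $\Gamma(j,i)\ge\alpha/2$, and hence $j>i$. A step within stage $T$ then has gain at least $\delta^2\rho^2\alpha/4$.

By Lemma 3(b), at least $2^{k-1}/R$ steps are needed to reach vertex $2^k-1$. All steps from stages $t<T$ have gain at least $\mu/2$ by Lemma 1. □

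## 5. Random matrices and binding scenarios

We define $\mathcal X$ and $\mathcal Y$ in §5.1, relate rounds to $\eta$-steps in §5.2, and locate the standard starts in §5.3.

### 5.1. The two polytopes

Take $\mathcal H,z,n,\sigma,\eta$ from §4, and note that $1/2\le\|z(h)\|\le2$ on $\mathcal H$. Put $M=\lceil kn^2/\sigma^2\rceil$.

Ben-Tal and Nemirovski (2001) showed that the ball has small and very accurate lifted polyhedral approximations. We use a rational variant based on the sawtooth identity of Yarotsky (2017). For an integer $r$, let $\mathcal B$ be the set of $(u,\zeta)$, with $u\in\mathbb R^M$, such that

$$|u_j|\le\zeta_{j0}\le1,\qquad0\le\zeta_{ji}\le\min\{2\zeta_{j,i-1},\,2-2\zeta_{j,i-1}\}\qquad(j\in[M],\ i\in[r]),$$

$$\sum_{j\in[M]}\Big(\zeta_{j0}-\sum_{i\in[r]}4^{-i}\zeta_{ji}\Big)\le1 .$$

Let $F(a)=a(1-a)$. The function $a+F(a)$ increases on $[0,1]$, so $F(\zeta_{j,i-1})\ge(\zeta_{ji}+F(\zeta_{ji}))/4$, with equality when $\zeta_{ji}$ is at its upper bound. By iteration, the $j$th summand above is at least $\zeta_{j0}^2$. It is at most $\zeta_{j0}^2+4^{-r}$ when all $\zeta_{ji}$ with $i\ge1$ are at their upper bounds. Thus $\|u\|\le1$ on $\mathcal B$, and every $u$ with $\|u\|^2\le1-M4^{-r}$ occurs.

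With $\chi=2^{-r}$, define

$$\mathcal X=\{(z(h),\chi h)\mid h\in\mathcal H\},\qquad\mathcal Y=\{(u,\chi\zeta)\mid(u,\zeta)\in\mathcal B\}.$$

We choose a polynomial $r$ so large that

$$\chi':=2^{k+1}n_xn_y\chi\le(\eta/100)^2 .$$

This is possible because $n_y=M(r+2)$ grows only linearly in $r$. It implies $M4^{-r}\le\chi$, so every $u$ with $\|u\|\le1-\chi$ occurs in $\mathcal Y$. The polytope $\mathcal X$ is an affine copy of $\mathcal H$, and we write $\mathcal X_t$ for the copy of $\mathcal H_t$.

Let $A$ be the $n\times M$ block of $Q$ that multiplies $z$ and $u$, and put $S=AA^\top/M$. We call $Q$ *regular* if

1. $\|S-I\|\le\sigma$;
2. every row of $A$ has $\ell_1$-norm at least $M/k$;
3. all entries of $Q$ are at most $2^k$ in absolute value.

**Proposition 1.** *Under the assumptions of Theorem 1, $Q$ is regular with probability at least $1-3B/k$.*

*Proof.* We may assume $1\le B\le k$. Each entry of $S-I$ has mean zero and variance at most $B/M$. By Markov's inequality for the squared Frobenius norm, the first condition fails with probability at most $n^2B/(M\sigma^2)\le B/k$.

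Hölder's inequality gives $\mathbb E|Q_{ij}|\ge B^{-1/2}\ge2/k$. By Chebyshev's inequality, the second condition fails with probability at most $nk^2/M\le1/k$. The third fails with probability at most $n_xn_y4^{-k}\le1/k$. □

From now on $Q$ is a fixed regular matrix. Then $\|A\|\le\frac32\sqrt M$ and

$$|x^\top Qy-z^\top Au|\le\chi'\quad\text{on }\mathcal X\times\mathcal Y,\qquad V\le4\sqrt M. \tag{6}$$

### 5.2. Relationship between rounds and steps

**Proposition 2.** *If $Q$ is regular, every round of Algorithm 1 is an $\eta$-step for $S$. If this step has gain $G\ge2\eta$, then $\Delta\ge GV/24$.*

*Proof.* Let $z$ be the current state and $v=A^\top z$. Since $\|v\|^2=Mz^\top Sz$, we have $1\le\|v\|\le3\sqrt M$. By (6), the selected $y=(u,\chi\zeta)$ satisfies

$$v^\top u\ge(1-\chi)\|v\|-2\chi'\ge(1-3\chi')\|v\| .$$

As $\|u\|\le1$, it follows that $\big\|u-v/\|v\|\big\|\le\sqrt{6\chi'}$. Hence every $x'\in\mathcal X$ with state $z'$ satisfies

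$$\Big|\frac{\|v\|}M\,x'^\top Qy-z'^\top Sz\Big|\le9\sqrt{6\chi'}+3\chi'\le\frac\eta2 .$$

So the selected vertex defines an $\eta$-step, and $\Delta\ge\frac M{\|v\|}(G-\eta)\ge\frac{\sqrt M}6G\ge GV/24$. □

### 5.3. The standard starts

The start coordinates form a box that is small in the Euclidean norm and large in the $\ell_1$-norm. The relaxation is attracted to this box by the familiar gap of McCormick relaxations under random signs (see Boland et al. 2017).

**Proposition 3.** *If $Q$ is regular, every standard start lies in $\mathcal X_0$.*

*Proof.* For $t\ge1$ we have

$$\sum_{i\in[n_x]}\max_{\mathcal X_t}|x_i|\le\|a_t\|_1+L\delta+n_x\chi\le3. \tag{7}$$

A linear function with coefficients $\pm1$ is therefore at most $3$ on these stages, whereas its maximum on $\mathcal X_0$ is at least $16k-3$. All its maximizers lie in $\mathcal X_0$.

We turn to (CR). By (1), the entries of $Q$ outside $A$ contribute at most $\chi'$ in absolute value to any feasible solution.

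We first construct a solution of large value. The face $\mathcal X_0$ is parametrized by $w\in[-1,1]^D$. The polytope $\mathcal Y$ contains a box on which $\zeta$ is constant and $u=w'/(2\sqrt M)$ with $w'\in[-1,1]^M$. To see this, take $\zeta_{j0}=1/(2\sqrt M)$ and set the other $\zeta_{ji}$ to their upper bounds. If affine functions $f$ and $g$ restrict to $f_0+\sum_if_iw_i$ and $g_0+\sum_jg_jw'_j$ on these boxes, put

$$\langle f,g\rangle=f_0g_0+\sum_{i,j}\operatorname{sign}(A_{ij})f_ig_j,$$

where $i$ runs over the start coordinates. Nonnegative functions satisfy $f_0\ge\sum_i|f_i|$ and $g_0\ge\sum_j|g_j|$, so this defines a feasible solution. Its value is at least

$$\frac{16k}D\cdot\frac1{2\sqrt M}\cdot\frac{DM}k-\chi'\ge8\sqrt M-1. \tag{8}$$

Now let $\langle\cdot,\cdot\rangle$ belong to an optimal solution, and put $p_t=\lambda_t(x_0)$. For an affine $f$, let $f^{(t)}$ be the affine function on $\mathcal X$ that agrees with $f$ on $\mathcal X_t$ and vanishes on the other stages. It exists because the stages use separate blocks of variables. On $\mathcal X$ we have $f=\sum_tf^{(t)}$ and $|f^{(t)}|\le\lambda_t\max_{\mathcal X_t}|f|$. By (1),

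$$|\langle f^{(t)},g\rangle|\le p_t\max_{\mathcal X_t}|f|\,\max_{\mathcal Y}|g|. \tag{9}$$

If $p_t>0$, the form $(f,g)\mapsto\langle f^{(t)},g\rangle/p_t$ defines a feasible solution. The optimal solution is the convex combination of these solutions with weights $p_t$, so each of them is optimal. For $t\ge1$, however, (7) and (9) bound the value of such a solution by $3\cdot\frac32\sqrt M+\chi'$, which is smaller than (8).

Hence $p_t=0$ for all $t\ge1$. By (9), $\langle\lambda_t,g\rangle=0$ for these $t$ and all $g$. So every binding scenario has $\lambda_0=1$. □

*Proof of Theorem 1.* By Proposition 1, we may assume that $Q$ is regular. By Propositions 2 and 3, every execution from a standard start is a sequence of $\eta$-steps from $\mathcal H_0$. By Theorem 2, each of the first $2^kk^{-O(1)}$ steps has gain at least $2^{-k}k^{-O(1)}$, which exceeds $2\eta$. Proposition 2 then gives $\Delta>2^{-k}k^{-c}V$ in all these rounds, for a suitable constant $c$. The algorithm does not stop in any of them. □

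**Remark 1.** R4B skips mountain climbing when the relaxation certifies that $(x_0,y_0)$ is optimal up to a small absolute tolerance. This does not happen here. By (6) and (8), the value of (CR) exceeds that of (BO) by at least $4\sqrt M-1$.

**Remark 2.** Randomness enters only through Proposition 1. The same pair of polytopes is slow for every regular matrix. The matrix can also be made square, by appending coordinates that are identically zero to the polytope with fewer coordinates.

## 6. Conclusion and future research

Over general polytopes, neither a random objective matrix nor a start from binding scenarios gives mountain climbing a polynomial running time. Even together, they improve the elementary bound of $O(1/\varepsilon)$ rounds by at most polylogarithmic factors.

We have not optimized the exponent in $2^{N^{\Omega(1)}}$. The construction also relies on exact constraints, some with exponentially small coefficients. It remains open whether mountain climbing takes polynomially many rounds when the constraints are randomly perturbed as well.

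## Appendix A. Proof of Lemma 3

Let $\pi:\mathbb Z\to\mathbb Z^2$ walk around the boundary of $[0,R]^2$ in unit steps, with period $4R$ and $\pi(0)=0$. Then $\|\pi(a)-\pi(b)\|_1\le|a-b|$, with equality if $|a-b|\le R$.

For $0\le j<2^k$ and $p\ge0$, put $j_p=\lfloor j/2^p\rfloor$ and $c_p=2^{\lfloor p/2\rfloor}$, so that $2^{p-1}\le c_p^2\le2^p$. Choose an integer $C$ with $64R^2k2^k\le C^2\le256R^2k2^k$, and define

$$\varphi(j)=\big(c_p\pi(j_p)\big)_{p=0}^{k-1},\qquad U(j)=\sum_{p=0}^{k-1}c_p^2j_p,\qquad\psi(j)=U(j)-\tfrac12\|\varphi(j)\|^2,$$

$$\xi(j)=\frac1{3C}\Big(\varphi(j),\ C+\frac{\psi(j)}C\Big).$$

*The polytope.* Consider a layered network with nodes $(p,a)$, where $0\le p\le k$ and $a$ is a residue modulo $4R$. It has arcs from $(p+1,a)$ to $(p,2a)$ and to $(p,2a+1)$. Let $\mathcal W$ be the polytope of unit flows from $(k,0)$ to layer $0$. Its vertices are the paths, and the paths correspond to the binary expansions of the integers $j$.

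Path $j$ visits the nodes $(p,j_p\bmod4R)$, and $U$ is linear in the binary digits of $j$. Hence $\varphi$, $\|\varphi\|^2$, and $U$ are sums of arc weights. So $\xi$ extends to an affine map on $\mathcal W$ with polynomially bounded coefficients.

*The gain.* Fix $i$ and $j$, and put $D_p=j_p-i_p$ and $u=\sum_pc_p^2|D_p|=|U(j)-U(i)|$. The entries of $\varphi$ are nonnegative, and

$$\sum_q|\varphi_q(j)-\varphi_q(i)|\max\{\varphi_q(i),\varphi_q(j)\}\le Ru .$$

Hence $|\psi(j)-\psi(i)|\le2Ru$. Since $\psi(0)=0$ and $U\le k2^k$, it follows that $|\psi|\le C^2/(32R)$. Also $\|\varphi\|_1\le5R2^{k/2}\le C$, so $\|\xi\|_1\le1$. Now

$$9C^2\,\Gamma(j,i)=\sum_{q<m}d_q\big(\varphi_q(j)-\varphi_q(i)\big)\varphi_q(i)+d_m\Big(1+\frac{\psi(i)}{C^2}\Big)\big(\psi(j)-\psi(i)\big).$$

Replacing each $d_q$ in the sum by $1$ changes the right-hand side by at most $u/32$. Replacing the factor $d_m(1+\psi(i)/C^2)$ by $1$ changes it by at most $6u/32$. Therefore

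$$\Big|9C^2\,\Gamma(j,i)-\Big(U(j)-U(i)-\tfrac12\|\varphi(j)-\varphi(i)\|^2\Big)\Big|\le\frac u4. \tag{10}$$

For $j\le i$ this gives $\Gamma(j,i)\le0$. For $j=i+1$, all $D_p$ are $0$ or $1$, so $\|\varphi(j)-\varphi(i)\|^2=u\ge1$. This proves (a) with $\alpha=1/(36C^2)$.

*Long steps.* Suppose that $\Gamma(j,i)>0$ and $d=j-i>R$. We have

$$D_0=d,\qquad D_k=0,\qquad D_{p+1}\ge(D_p-1)/2,\qquad|2^pD_p-d|<2^p .$$

Let $p$ be the first index with $D_p\le R$. Then $D_p\ge R/2$, so $p<k$ and $d<2^p(D_p+1)\le4c_p^2D_p$. By (10),

$$\tfrac52u>\|\varphi(j)-\varphi(i)\|^2\ge\tfrac12c_p^2D_p^2>\frac{dR}{16},$$

and so $u>dR/40$.

Let $p^*$ be the last index with $D_{p^*}\ge1$. Then $d<2^{p^*+1}$, and hence $u\le k(d+2^{p^*})\le3k2^{p^*}$. Since $R=1000k^2$, the two bounds on $u$ give $d<2^{p^*}/(8k)$. The interval $[i,j]$ contains a multiple of $2^{p^*}$, so all its points lie within distance $2^{p^*}/(8k)$ of that multiple.

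For each $p<k$, the points of $[0,2^k]$ within distance $2^p/(8k)$ of a multiple of $2^p$ have measure $2^k/(4k)$. A path as in (b) is increasing by (a), so its steps longer than $R$ have total length at most $2^k/4$. The remaining steps cover a length of at least $2^{k-1}$, and each has length at most $R$. This proves (b). □
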